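# Regularized matrix data clustering in growing dimensions: optimal rates for separated clusters with unknown covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao *et al.* (2021) proved that a penalized likelihood estimator for mixtures of $r\times p$ matrix normal distributions is consistent when $r$ and $p$ are fixed. We give finite-sample bounds for every global maximizer and every convex penalty on the means. We assume a known number of clusters, weights bounded below, well-conditioned true covariances, and a separation $\Delta$ bounded below. We also require $n\min(\Delta^2,r,p)$ to dominate $r^2+p^2$ and the size of the penalty at the truth. If the covariance constraints are slack at the truth, the error of the means is at most the standard risk bound for Gaussian denoising with the same penalty, plus an explicit remainder. The remainder is negligible once $\Delta^2$ exceeds a multiple of $\log(r+p)$. Suitably tuned $\ell_1$ and nuclear norm penalties then attain the minimax rates for sparse and low-rank means, as if the labels and covariances were known. An example shows that the requirement $n\Delta^2\gtrsim r^2+p^2$ is sharp for this estimator, up to constants.

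**Keywords:** clustering; low rank; matrix normal distribution; minimax rate; mixture model; regularization

## 1 | INTRODUCTION

Images and multichannel brain recordings are matrices, often with more entries than there are observations. The matrix normal mixture of Viroli (2011) describes such data by giving each cluster a mean matrix and a separable covariance. Gao *et al.* (2021) added an $\ell_1$, $\ell_2$ or nuclear norm penalty on the means. Their main theorem states that the estimator is consistent if the dimensions are fixed, the tuning parameter tends to zero, and the true row and column covariances have proportional eigenvalues. Their preprint (arXiv:1808.01749) also states root-$n$ consistency of a local maximizer for the first two penalties. Neither result shows that the penalty improves on the unpenalized estimator.

High-dimensional theory for related mixtures has followed two lines. The first analyzes EM-type iterations from a sufficiently accurate starting value. Cai *et al.* (2019) and Mai *et al.* (2022) do so under a common covariance, and Cai *et al.* (2021) allow cluster-specific separable covariances. The second studies global optimizers, as Städler *et al.* (2010) did for mixtures of regressions. Lyu and Xia (2022a) show that a rank-constrained maximum likelihood estimator is minimax, up to a logarithm, for two symmetric low-rank clusters. Pham *et al.* (2026) obtain a squared Hellinger rate $s\log(nd)/n$ for the $\ell_1$-penalized estimator with bounded $s$-sparse means in $\mathbb R^d$. These two papers allow weaker separation than we do, but both take the covariance to be known.

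Unknown covariances change the problem. They add order $r^2+p^2$ unpenalized parameters, at least as many as an unstructured mean has. The overall estimation error is therefore of order $\{(r^2+p^2)/n\}^{1/2}$ whatever the structure of the means, and a bound on the fitted density cannot reveal any gain from the penalty.

In this paper, we separate the error of the means from that of the covariances. Under the conditions summarized in the abstract, the penalized means attain the rates available with known labels and covariances. For square low-rank images with bounded entries and $\Delta^2\ge p$, this happens at sample sizes of order $p$, where the covariances cannot be estimated consistently in Frobenius norm. We need no starting value, no compact parameter space, and no sparsity of the covariances. To our knowledge, this is the first such guarantee for a global penalized likelihood maximizer with unknown, unequal covariances.

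Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 | METHOD

### 2.1 | Penalized matrix normal mixture model

Let $f(\cdot\mid\theta)$, with $\theta=(M,\Sigma)$ and $\Sigma=V\otimes U$, be the density of an $r\times p$ matrix $Y$ such that $\mathrm{vec}(Y)\sim N(\mathrm{vec}(M),\Sigma)$. We observe i.i.d. $Y_1,\dots,Y_n$ from $f_{\Theta_0}$, where $f_\Theta=\sum_{k=1}^K\pi_kf(\cdot\mid\theta_k)$ and $K\ge2$ is known. True values carry a superscript 0.

Let $P$ be a finite, nonnegative convex function with $P(0)=0$, and let $\lambda\ge0$. The estimator $\hat\Theta$ is any maximizer of

$$Q(\Theta)=\ell_n(\Theta)-\lambda\sum_{k=1}^KP(M_k),\qquad \ell_n(\Theta)=\sum_{i=1}^n\log f_\Theta(Y_i),\tag{1}$$

over the set $\Psi$ on which all $U_k,V_k$ are positive definite and $U_j\succeq d_1U_k$, $V_j\succeq d_2V_k$ for $j\ne k$. Here $d_1,d_2\in(0,1]$. This is the space used by Gao *et al.* (2021), following Hathaway (1985). Each observation is assigned to a cluster of largest fitted posterior probability.

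### 2.2 | Separation and penalty complexity

Put $\|\theta-\theta'\|=\|M-M'\|_F+\|\Sigma-\Sigma'\|_F$, $\Delta_{kj}=\|\theta_k^0-\theta_j^0\|$ and $\Delta=\min_{j\ne k}\Delta_{kj}$. Clusters may thus differ in their means, their covariances, or both. For a fixed $\delta>0$, consider two conditions.

**(C1)** $\Theta_0\in\Psi$, the numbers $d_1,d_2,\pi_k^0,\Delta$ are at least $\delta$, and $\delta I\preceq\Sigma_k^0\preceq\delta^{-1}I$.

**(C2)** $U_j^0\succeq(1+\delta)d_1U_k^0$ and $V_j^0\succeq(1+\delta)d_2V_k^0$ for $j\ne k$.

Let $G$ be an $r\times p$ standard Gaussian matrix and let $\mathcal C_k=(\lambda/n)\,\partial P(M_k^0)$. For $t\ge1$ and a constant $\sigma$, define

$$D=r^2+p^2+t^2,\qquad \epsilon=\sqrt{D/n}+\max_k\mathrm{dist}(0,\mathcal C_k),\qquad w=\max_kE\,\mathrm{dist}(\sigma G/\sqrt n,\mathcal C_k),\tag{2}$$

with distances in Frobenius norm. The quantity $w$ is the standard risk bound for estimating $M_k^0$ with penalty $P$ from $M_k^0+\sigma G/\sqrt n$ (Oymak and Hassibi, 2016). By Jensen's inequality, $\mathrm{dist}(0,\mathcal C_k)\le w$.

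## 3 | THEORY

**Theorem 1.** *There are positive constants $\sigma,c_*,c,C$, depending only on $K$ and $\delta$, with the following property. Assume (C1) and*

$$\epsilon^2+\frac\lambda n\sum_kP(M_k^0)\le c_*\min(\Delta^2,r,p).\tag{3}$$

*With probability at least $1-Ce^{-t}$, a maximizer exists, and every maximizer can be relabeled so that the following hold.*

*(i) $\sum_k\{|\hat\pi_k-\pi_k^0|+\|\hat\theta_k-\theta_k^0\|\}\le C\epsilon$.*

*(ii) If (C2) also holds, then*

$$\max_k\|\hat M_k-M_k^0\|_F\le C\Big(w+\sqrt{t/n}+R_n\Big),\qquad R_n=\min\Big\{\frac Dn\log\Big(e+\frac nD\Big),\ e^{t-c\Delta^2}\Big\}.$$

*(iii) If (C2) also holds, the fraction of misclustered observations is at most $Ce^{t-c\Delta^2}$.*

Part (ii) is the main assertion: the covariances affect its bound only through $R_n$. Part (i) already strengthens both consistency theorems of Gao *et al.* (2021).

**Corollary 1.** *Fix $r,p,P$ and any $\Theta_0\in\Psi$ with positive weights and distinct components. If $\lambda=o(n)$, then, up to relabeling, $\hat\Theta\to\Theta_0$ almost surely, and the error in (i) is $O_p(n^{-1/2}+\lambda/n)$.*

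Thus $\lambda\to0$ is relaxed to $\lambda=o(n)$, and proportional eigenvalues are not needed. Next, we specialize to the two penalties that exploit structure.

**Corollary 2.** *Let $s_0\ge1$ and consider either setting below.*

*(a) $P$ is the entrywise $\ell_1$ norm, each $M_k^0$ has at most $s_0\le rp$ nonzero entries, $\lambda=\sigma\{2n\log(erp/s_0)\}^{1/2}$, and $\mathfrak d=s_0\log(erp/s_0)$.*

*(b) $P$ is the nuclear norm, each $M_k^0$ has rank at most $s_0\le\min(r,p)$, $\lambda=\sigma\sqrt n(\sqrt r+\sqrt p)$, and $\mathfrak d=s_0(r+p)$.*

*Assume (C1), (C2) and $D+\lambda\sum_kP(M_k^0)\le c\,n\min(\Delta^2,r,p)$. Assume also that $\Delta^2\ge C\{t+\log(r+p)\}$ or $n\ge D^2\log^2D$. Then, with probability at least $1-Ce^{-t}$ and after relabeling,*

$$\max_k\|\hat M_k-M_k^0\|_F\le C\sqrt{(\mathfrak d+t)/n},\qquad \max_k\|\hat\Sigma_k-\Sigma_k^0\|_F\le C\sqrt{D/n}.$$

For bounded $t$, both rates are minimax even when the labels are observed; see Appendix E. The tuning in (a) parallels that of Bellec *et al.* (2018) for regression. The tuning in (b) does not use the rank.

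For example, take $r=p$ large, means of rank at most $s_0$ with bounded entries, and $\Delta^2\ge p$. Under (C1) and (C2), the corollary gives the error $C(s_0p/n)^{1/2}$ for all $n\ge Cs_0p$, although the model has order $p^2$ parameters.

Condition (3) requires $n\Delta^2\gtrsim r^2+p^2$. No choice of penalty removes this requirement.

**Theorem 2.** *Let $K=2$, $r=2p$, $\pi_k^0=1/2$, $U_k^0=I$, $V_k^0=I$ and $M_1^0=-M_2^0$. Let $d_1$ be below a sufficiently small absolute constant. There is $C=C(d_1,d_2)$ such that, if $n\ge Cp$ and $1\le\Delta^2\le p^2/n$, then for every $P$ and $\lambda$, with probability at least $1-Ce^{-p}$, every maximizer has $\min_k\hat\pi_k\le Cp/n$.*

When $p\to\infty$ and $n/p\to\infty$, about half of the observations are then misclustered, even if $\Delta\to\infty$.

## 4 | CONCLUDING REMARKS

For separated clusters, regularization removes the ambient dimension from the leading error of the means even though the covariances are unknown and unpenalized. Our results concern the global maximizer with known $K$; they do not show that EM finds it, and the constant $\sigma$ is not explicit. For bounded $\Delta$ and $n$ between $D$ and roughly $D^2$, the remainder $R_n$ can dominate, and we do not know its exact order. We also do not know whether the term $\min(r,p)$ in (3) is necessary.

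## APPENDIX A: PRELIMINARY BOUNDS

Write $q=rp$, $m=\min(r,p)$, $A=U^{-1}$, $B=V^{-1}$ and $\Omega=B\otimes A$. Matrices are identified with their vectorizations, and $|\cdot|$ is the Euclidean norm. Let $S_k$ index the $n_k$ observations from cluster $k$. For $i\in S_k$, put

$$e_i=\mathrm{vec}(Y_i-M_k^0),\qquad \Xi_i=e_ie_i^T-\Sigma_k^0,\qquad G_i=(U_k^0)^{-1/2}(Y_i-M_k^0)(V_k^0)^{-1/2}.$$

Let $\ell_i(\theta)=\log f(Y_i\mid\theta)$ and $\ell^*=\sum_k\sum_{i\in S_k}\ell_i(\theta_k^0)$. For a parameter $\Theta$, let $\alpha_{ij}$ be the posterior probabilities and $s_{kj}=\sum_{i\in S_k}\alpha_{ij}$. At a maximizer, $n\hat\pi_j=\sum_ks_{kj}$, since otherwise an EM update of the weights would increase $Q$.

An event is *likely* if it has probability at least $1-Ce^{-t}$. A component is *regular* if the eigenvalues of $\Omega$ lie in $[1/L,L]$ for a constant $L$. The constant $c_*$ is chosen last. By (3), $D\le c_*nm$, and hence $r+p+t\le2c_*n$.

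### A.1 | A uniform deviation bound

Define $\|T\|_\otimes=\sup\{\langle T,B\otimes A\rangle:\|A\|_F=\|B\|_F=1\}$. If $H$ is a sum of two Kronecker products, the singular value decomposition of its $r^2\times p^2$ rearrangement gives $|\langle T,H\rangle|\le\sqrt2\|T\|_\otimes\|H\|_F$. For $a\in[-1,1]^{S_k}$ of *mass* $s=\sum|a_i|$, put

$$N(a)=\Big|\sum a_ie_i\Big|+\Big\|\sum a_i\Xi_i\Big\|_\otimes,\qquad \psi(s)=\sqrt{sD}+s\log(en/s).$$

On $[0,n]$, the function $\psi$ is increasing and concave, and $\psi(s)\ge s$.

**Lemma 1.** *Under (C1) and $D\le c_*nm$, the following event $\mathcal E$ is likely.*

*(a) For all $k$, $n_k\ge\delta n/2$ and $N(1_{S_k})\le C\sqrt{nD}$.*

*(b) For all $k$ and all $a$ of mass $s$, $N(a)\le C\psi(s)$.*

*(c) For all unit vectors $u,v$ and real $x$, at most $n/(2K)$ indices satisfy $|u^TY_iv-x|\le c$.*

*The constants do not depend on $d_1,d_2$.*

*Proof.* Hoeffding's inequality bounds $n_k$. Condition on the labels and fix $S\subset S_k$ of size $s$. Up to a constant factor, the second term of $N(1_S)$ is $F=\|\sum_S\{G_i\otimes G_i-E(G_i\otimes G_i)\}\|_{op}$.

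We bound $EF$ by a trace argument of Pisier (2014), which Franks *et al.* (2021) applied to the matrix normal model. Symmetrization and rotation give $EF\le2E\|\sum_SG_i\otimes G_i'\|_{op}$ for independent copies $G_i'$. Let $\tau_{\mathbf i}=E\,\mathrm{tr}(G_{i_1}G_{i_2}^T\cdots G_{i_{2l-1}}G_{i_{2l}}^T)$, and let $\mu=E\|G\|_{2l}^{2l}$ in Schatten norm. Wick's formula and Hölder's inequality give $0\le\tau_{\mathbf i}\le\mu$, and $\sum_{\mathbf i}\tau_{\mathbf i}=s^l\mu$. Hence

$$E\Big\|\sum_SG_i\otimes G_i'\Big\|_{2l}^{2l}=\sum_{\mathbf i}\tau_{\mathbf i}^2\le s^l\mu^2.$$

Taking $l=r+p$ yields $EF\le C\sqrt s(r+p)$.

For a standard Gaussian vector $g$ and a bounded family of symmetric matrices $H$, the variable $F=\sup_H|g^THg-\mathrm{tr}H|$ satisfies

$$F\le C\big(EF+\sqrt x\,E\sup_H|Hg|+x\sup_H\|H\|_{op}\big)$$

with probability at least $1-Ce^{-x}$ (Arcones and Giné, 1993; see also Adamczak *et al.*, 2020). Here $\|H\|_{op}\le1$. Convexity gives $\sup_H|Hg|^2\le\sup_{|u|=|v|=1}\sum_S(u^TG_iv)^2$, so $E\sup_H|Hg|\le C\sqrt{r+p+s}$. Adding the usual bound for $|\sum_Se_i|$, we obtain

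$$N(1_S)\le C\{\sqrt s(r+p)+\sqrt{sx}+x\}$$

with probability at least $1-Ce^{-x}$.

The choice $x=t$ proves (a). The choice $x=t+2s\log(en/s)$ and a union bound prove (b) for indicators. If $s\ge1$, the positive and negative parts of $a$ are convex combinations of indicators of sets of size at most $\lceil s\rceil$. If $s<1$, then $N(a)\le Cs\psi(1)\le C\psi(s)$. This proves (b).

Finally, sets defined by boundedly many polynomial inequalities of bounded degree in $l$ parameters have VC dimension $O(l)$ (Goldberg and Jerrum, 1995). The sets in (c) thus have VC dimension $O(r+p)$, and each has probability at most $1/(4K)$ when $c$ is small. The VC inequality gives (c). ∎

We work on $\mathcal E$ except when computing probabilities.

### A.2 | Likelihood ratios

Let $\mathcal K=\mathcal K_k(\theta)$ be the Kullback–Leibler divergence of $\theta_k^0$ from $\theta$, and let $\nu=\mathrm{vec}(M-M_k^0)$. For $i\in S_k$,

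$$\ell_i(\theta)-\ell_i(\theta_k^0)=-\mathcal K+\nu^T\Omega e_i-\tfrac12\langle\Omega-\Omega_k^0,\Xi_i\rangle,\qquad 2\mathcal K=\nu^T\Omega\nu+\sum_{a,b}\phi(\omega_{ab}).\tag{4}$$

Here $\phi(x)=x-1-\log x$, and the $\omega_{ab}$ are the eigenvalues of $\Sigma_k^0\Omega$. For regular $\theta$, this gives $\mathcal K\asymp\|\theta-\theta_k^0\|^2$.

Separability gives $\omega_{ab}=\omega_{ab'}\omega_{a'b}/\omega_{a'b'}$. Taking logarithms, averaging over $a',b'$, and using $|\log x|\le1+\phi(x)$, we get

$$\max_{a,b}|\log\omega_{ab}|\le3+6\mathcal K/m.\tag{5}$$

If only $\|\Omega\|_{op}\le L$ is known, we still have $|\Omega\nu|^2+\|\Omega-\Omega_k^0\|_F^2\le C_L\mathcal K$. So for $a\in[0,1]^{S_k}$ of mass $s$,

$$\Big|\sum a_i\{\ell_i(\theta)-\ell_i(\theta_k^0)\}+s\mathcal K\Big|\le C_L\sqrt{\mathcal K}\,\psi(s)\le\frac{s\mathcal K}2+C_L\{D+s\log^2(en/s)\}.\tag{6}$$

Jensen's inequality gives $\log f_\Theta(Y_i)\le\sum_j\alpha_{ij}\ell_i(\theta_j)$. Therefore, whenever all $\|\Omega_j\|_{op}\le L$,

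$$\ell_n(\Theta)\le\ell^*-\tfrac12\sum_{k,j}s_{kj}\mathcal K_k(\theta_j)+C_L(n+D).\tag{7}$$

Also $\ell_n(\Theta_0)\ge\ell^*-Cn$, and $\ell^*\ge-Cnq$ by Lemma 1(a).

**Lemma 2.** *A maximizer exists. If $\max Q\ge-Cnq$, every maximizer has $\|\hat\Omega_j\|_{op}\le L$ for all $j$. Under (3), all fitted components are regular.*

*Proof.* For any $\Theta\in\Psi$, some $j$ has $\sum_i\alpha_{ij}\ge n/K$. Put $R_i=Y_i-M_j$. By Lemma 1(c) and spectral decomposition, all positive semidefinite $A',B'$ satisfy

$$\sum_i\alpha_{ij}\,\mathrm{tr}(A'R_iB'R_i^T)\ge cn\,\mathrm{tr}A'\,\mathrm{tr}B'.\tag{8}$$

The matrices $\Omega_1,\dots,\Omega_K$ are comparable up to the factor $d_1d_2$. Hence

$$\ell_n(\Theta)\le\tfrac n2(\log\det\Omega_1+Cq-c\,\mathrm{tr}\,\Omega_1).$$

Along a maximizing sequence, normalized by $\mathrm{tr}\,U_1=1$, the covariance factors therefore stay in a compact set. Any mean that diverges can be replaced by zero without lowering the limit of $Q$. So a maximizer exists. If $\max Q\ge-Cnq$, the same display gives $\log\det\hat\Omega_j\ge-Cq$, and so $\mathrm{tr}\,\hat\Omega_j\ge cq$.

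Take $j$ as in (8) at a maximizer, and let $u$ be a leading unit eigenvector of $\hat A_j$. Adding $xuu^T$, $x\ge0$, to every $\hat U_l$ preserves the constraints. The derivative of $\ell_n$ at $x=0$ is thus nonpositive. Dropping the nonnegative terms with $l\neq j$ gives

$$\sum_i\alpha_{ij}\,u^T\hat A_jR_i\hat B_jR_i^T\hat A_ju\le p\sum_{i,l}\alpha_{il}\,u^T\hat A_lu\le Cnp\|\hat A_j\|_{op}.$$

By (8), $\|\hat A_j\|_{op}\mathrm{tr}\,\hat B_j\le Cp$. Symmetrically, $\|\hat B_j\|_{op}\mathrm{tr}\,\hat A_j\le Cr$. Multiplying gives $\|\hat\Omega_j\|_{op}\mathrm{tr}\,\hat\Omega_j\le Cq$. This bounds $\hat\Omega_j$, and hence every $\hat\Omega_l$.

Under (3), $Q(\Theta_0)\ge-Cnq$. Put $\Pi=(\lambda/n)\sum_k\{P(M_k^0)-P(\hat M_k)\}$. Then $Q(\hat\Theta)\ge Q(\Theta_0)$ and (7) give

$$n^{-1}\sum_{k,j}s_{kj}\mathcal K_k(\hat\theta_j)\le C(1+\epsilon^2)+2\Pi,\qquad \Pi\le c_*\min(\Delta^2,m).\tag{9}$$

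Some $s_{kj}$ is at least $n/K^2$, and for that pair $\mathcal K_k(\hat\theta_j)\le Cm$. By (5), $\hat\theta_j$ is regular, and so are the other components. ∎

### A.3 | Local coordinates

For $h=(H,X,W)$ with $X,W$ symmetric and $\mathrm{tr}\,W=0$, let $\theta_k(h)$ have mean $M_k^0+H$ and precision

$$(\Omega_k^0)^{1/2}(\bar B\otimes\bar A)(\Omega_k^0)^{1/2},\qquad \bar A=I_r+X/\sqrt p,\quad \bar B=I_p+W/\sqrt r.$$

Every separable precision has this form. We have $\|\bar B\otimes\bar A-I\|_F^2=\|X\|_F^2+\|W\|_F^2\|\bar A\|_F^2/r$, and the eigenvalues of $\bar A$ are averages of those of $\bar B\otimes\bar A$. Thus $|h|\asymp\|\theta_k(h)-\theta_k^0\|$ for regular components.

If $|h|\le\sqrt m/2$, then $\theta_k(h)$ is regular. Under (C2), components whose coordinates all have norm at most $c\sqrt m$ satisfy the constraints of $\Psi$.

Dots denote derivatives along a unit direction. For $|h|\le\sqrt m/2$, each of $\dot\Omega,\ddot\Omega$ is a sum of at most two Kronecker products, higher derivatives vanish, and

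$$\|\dot\Omega\|_F\le C,\qquad\|\dot\Omega\|_{op}\le C/\sqrt m,\qquad\|\ddot\Omega\|_F\le C/m.\tag{10}$$

Now differentiate (4), noting that $\dot{\mathcal K}=\dot\nu^T\Omega\nu+\frac12\nu^T\dot\Omega\nu+\frac12\langle\dot\Omega,\Sigma_k^0-\Sigma\rangle$. For $\theta=\theta_j(h)$, any $d\ge\|\theta-\theta_k^0\|$, and $a\in[-1,1]^{S_k}$ of mass $s$, Lemma 1(b) yields

$$\Big|\sum a_i\nabla\ell_i(\theta)\Big|\le C\Big(1+\frac d{\sqrt m}\Big)\{sd+\psi(s)\},\qquad\Big\|\sum a_i\nabla^2\ell_i(\theta)\Big\|_{op}\le C(1+d)^2\psi(s).\tag{11}$$

**Lemma 3.** *Suppose that $\Theta$ has regular components, all $\pi_l\ge c$, and all $\|\theta_l-\theta_l^0\|\le c_1\Delta$ for a small constant $c_1$. For $j\ne k$, write $s=s_{kj}$ and $d=\Delta_{kj}$. Then $sd\le C\psi(s)$ and $s\le CD/d^2+Cne^{-cd}$.*

*Proof.* Multiply $\log\alpha_{ij}\le C+\ell_i(\theta_j)-\ell_i(\theta_k)$ by $\alpha_{ij}$ and sum over $S_k$. The left side is at least $-s\log(n/s)$. By (6), the right side is at most $Cs-csd^2+Cd\psi(s)$. This gives the first claim. It says that $d\le C\sqrt{D/s}+C\log(en/s)$, which gives the second. ∎

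## APPENDIX B: TWO DIMENSION-FREE LEMMAS

Dimension-free identifiability of Gaussian mixtures was established by Bakshi *et al.* (2022). We need a version with polynomial coefficients, which also controls the Fisher information.

**Lemma 4.** *Given $l,L,\eta$, there is $c>0$ such that the following holds in every dimension. Let $f_0,\dots,f_l$ be regular Gaussian densities with $\|\theta_j-\theta_0\|\ge\eta$ for $j\ge1$. Let $g_j$ be polynomials of degree at most two with $\|g_j\|_{L^2(f_j)}\le1$ and $\|g_0\|_{L^2(f_0)}\ge\eta$. Then $\|\sum_jg_jf_j\|_1\ge c$.*

*Proof.* Otherwise, take a sequence of instances along which the norm tends to zero. By an affine change, assume $f_0=N(0,I)$. Put $q_j=\log(f_j/f_0)$. Then $g_0+\sum_{j\ge1}g_je^{q_j}\to0$ in $f_0$-probability. Pass to a subsequence on which each $\|\theta_j-\theta_0\|$ is bounded or diverges.

By (4), $q_j$ has standard deviation of order $\|\theta_j-\theta_0\|$ under both $f_0$ and $f_j$. Its means are of order $-\|\theta_j-\theta_0\|^2$ and $\|\theta_j-\theta_0\|^2$, respectively. If the distance diverges, the set $\{q_j\le0\}$ has $f_0$-probability tending to one and $f_j$-probability tending to zero. By Cauchy–Schwarz, $g_je^{q_j}\to0$ in $f_0$-probability, so we discard this term. For the remaining $j$, the variable $q_j$ is tight. So is $g_j$, because $\int g_j^2e^{q_j}f_0\le1$.

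Let $Z,Z'$ be independent with law $f_0$, and put $Z_\varphi=Z\cos\varphi+Z'\sin\varphi$, which also has law $f_0$. The functions $g_j(Z_\varphi)$ and $q_j(Z_\varphi)$ are trigonometric polynomials of degree at most two, determined by their values at five angles. Their coefficients are thus tight. Along a further subsequence, they converge jointly in law to polynomials $g_j^\infty,q_j^\infty$ satisfying

$$g_0^\infty+\sum_{j\ge1}g_j^\infty e^{q_j^\infty}\equiv0\quad\text{almost surely}.$$

Any quadratic polynomial $g$ of a Gaussian vector satisfies $\Pr(|g|\le x\|g\|_{L^2})\le C\sqrt x$, with an absolute constant (Carbery and Wright, 2001). Apply this to $g_0(Z)$ and to $q_j(Z)-q_j(Z')$. Almost surely, $g_0^\infty\not\equiv0$ and every $q_j^\infty$ is nonconstant.

This is impossible. As functions of $z=e^{i\varphi}$, exponentials of Laurent polynomials with nonconstant differences are linearly independent over the rational functions. Indeed, dividing a shortest relation by one term and differentiating produces a shorter nontrivial relation. ∎

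**Lemma 5.** *Let $\xi\in\mathbb R^q$ satisfy $\|\langle v,\xi\rangle\|_{\psi_2}\le C_1|v|$ for all $v$. If $\sigma$ is a sufficiently large multiple of $C_1$, it is likely that $\mathrm{dist}(\xi/\sqrt n,\mathcal C_k)\le2w+\sigma\sqrt{t/n}$.*

*Proof.* Let $g_0$ be the shortest element of $\mathcal C_k$, so that $|g_0|\le w$. Put $\chi(v)=\sup_{g\in\mathcal C_k}\langle g-g_0,v\rangle\ge0$. Then

$$\mathrm{dist}(x,\mathcal C_k-g_0)=\sup_{|v|\le1}\{\langle v,x\rangle-\chi(v)\}.$$

Let $b=w+\sigma\sqrt{t/n}$ and $\mathcal T=\{v:|v|\le1,\ \chi(v)\le b\}$. The display gives $E\sup_{\mathcal T}\langle v,\sigma G/\sqrt n\rangle\le b+2w\le3b$.

By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), with probability at least $1-2e^{-t}$,

$$\sup_{\mathcal T}\langle v,\xi\rangle\le CC_1\big\{E\sup_{\mathcal T}\langle v,G\rangle+\sqrt t\big\}\le b\sqrt n.$$

By homogeneity, $\langle v,\xi\rangle/\sqrt n\le\max\{b,\chi(v)\}$ for all $|v|\le1$. Hence $\mathrm{dist}(\xi/\sqrt n,\mathcal C_k)\le b+|g_0|$. ∎

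## APPENDIX C: PROOF OF THEOREM 1(i) AND THE FIRST REMAINDER

Put $x=D/n$ and $\rho=x\log(e+1/x)$. For any labeling, the subgradient inequality gives

$$\Pi\le\epsilon\sum_k\|\hat M_k-M_k^0\|_F.\tag{12}$$

**Step 1: Large separation.** Suppose $\Delta\ge\Delta_0$, a large constant. For each $k$, some $j$ has $s_{kj}\ge n_k/K$. By (9),

$$\|\hat\theta_j-\theta_k^0\|^2\le C(1+c_*\Delta^2)\le\Delta^2/16.$$

These indices $j$ are therefore distinct, and we relabel so that $j=k$. Then $\hat\pi_k\ge c$, and (9) and (12) give

$$\max_k\|\hat\theta_k-\theta_k^0\|\le C(1+\epsilon),\qquad\Pi\le C\epsilon(1+\epsilon).\tag{13}$$

Let $\epsilon_0$ be a small constant, and require $c_*\Delta_0^2\le\epsilon_0^2$. If $\epsilon>\epsilon_0$, then (3) forces $\Delta\ge\Delta_0$, and (13) proves (i). In that case $\epsilon\le C(w+x)$, so (ii) also holds with $\rho$ in place of $R_n$.

For the rest of this appendix, assume $\epsilon\le\epsilon_0$. Then $\Pi\le C\epsilon_0$, by (13) if $\Delta\ge\Delta_0$ and by (9) otherwise.

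**Step 2: Localization.** Let $\gamma_\Theta=\log\{(f_\Theta+f_{\Theta_0})/(2f_{\Theta_0})\}$, and let $E_n$ denote the sample average. Concavity and Pinsker's inequality give

$$E_n\gamma_{\hat\Theta}\ge-\Pi/2,\qquad E\gamma_\Theta\le-\|f_\Theta-f_{\Theta_0}\|_1^2/8.$$

Fix a large $\tau$. If $i\in S_k$ and $\gamma_{\hat\Theta}(Y_i)>\tau$, then $\gamma_{\hat\Theta}(Y_i)\le\max_j\ell_i(\hat\theta_j)-\ell_i(\theta_k^0)+\log(1/\delta)$. Group these indices by $k$ and the maximizing $j$, and apply (6):

$$E_n(\gamma_{\hat\Theta}-\tau)_+\le Cx+K^2\sup_{0<y\le1}\{Cy\log^2(e/y)-\tau y/2\}\le Cx+C/\tau.$$

Next, $\min(\gamma_\Theta,\tau)$ is a 1-Lipschitz function of $\sum_j\min\{\pi_jf(\cdot\mid\theta_j)/f_{\Theta_0},2e^\tau\}$. Each summand ranges over a VC-subgraph class of dimension $O(D)$. This is because $\log\{\pi f(y\mid\theta)\}=b_0+b^Ty-\frac12y^T(B\otimes A)y$ is a quadratic polynomial in $(b_0,b,A,B)$. Symmetrization, contraction and the bounded-differences inequality make it likely that

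$$\sup_\Theta|(E_n-E)\min(\gamma_\Theta,\tau)|\le Ce^\tau\sqrt x.$$

Consequently,

$$\|f_{\hat\Theta}-f_{\Theta_0}\|_1^2\le C(1/\tau+e^\tau\epsilon_0),$$

which is as small as we wish if we choose $\tau$ and then $\epsilon_0$.

Lemma 4 with constant coefficients now shows that each $\theta_k^0$ has a fitted component within any prescribed small distance $\eta$. The resulting matching is a bijection. After relabeling, $\|\sum_k(\hat\pi_k-\pi_k^0)f(\cdot\mid\theta_k^0)\|_1\le\|f_{\hat\Theta}-f_{\Theta_0}\|_1+C\eta$. Applying Lemma 4 to this sum, divided by its largest absolute coefficient, shows that the weights are also close.

Let $h$ now collect the coordinates of all components and the differences $\pi_k-\pi_k^0$. It has dimension $O(D)$. We have shown that $|\hat h|\le\eta_0$, for any prescribed constant $\eta_0>0$.

**Step 3: Population bounds.** Let $f_h$ be the mixture density, $\Gamma_n(h)=n^{-1}\nabla\ell_n(h)$, and $J$ the Fisher information at $h=0$. Take $|h|\le\eta_0$, with $\eta_0$ small.

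Under $f_h$, consider directional derivatives of orders one to three of the complete-data log-likelihood. Given the label, they are quadratic polynomials in a Gaussian vector. Their $L^2$ norms are bounded, by (4) centered at the current parameter and by (10). Their $L^l$ norms are therefore at most $Cl$.

The derivatives of $\log f_h$ are polynomials in conditional expectations, given $Y$, of products of these variables. Hence the first derivatives have $L^l(f_h)$ norm at most $Cl$, and the second and third have bounded $L^8(f_h)$ norm. Joint convexity gives

$$\int\frac{f_{\Theta_0}^2}{f_h}\le\sum_k\int\frac{\{\pi_k^0f(\cdot\mid\theta_k^0)\}^2}{\pi_kf(\cdot\mid\theta_k)}\le C.$$

By Cauchy–Schwarz, under the true law the first derivatives have $L^l$ norm at most $Cl$, and the second and third have bounded $L^4$ norm. It follows that $J\preceq CI$ and $|E\Gamma_n(h)+Jh|\le C|h|^2$.

For a unit vector $v$, we have $\partial_vf_h|_{h=0}=\sum_kg_kf(\cdot\mid\theta_k^0)$, where the $g_k$ are quadratic and the largest of their $L^2$ norms is of order one. Lemma 4 gives $v^TJv\ge\|\partial_vf_h|_{h=0}\|_1^2\ge c$.

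**Step 4: A uniform score expansion.** We claim it is likely that $|\Gamma_n(0)|\le C\sqrt x$ and

$$|\Gamma_n(h)-\Gamma_n(0)+Jh|\le C(|h|^2+\rho)\quad\text{for all }|h|\le\eta_0.\tag{14}$$

The first claim follows from Bernstein's inequality and a $1/2$-net of directions.

For the second, put $g=\partial_v\log f_h-\partial_v\log f_h|_{h=0}$. By Step 3, $\|g\|_4\le C|h|$ and $\|g\|_l\le Cl$. Hence $E|g|^l\le|h|^2C^l\,l!$ for $l\ge2$. Take an $x^5$-net for $h$ and a $1/2$-net for $v$. Together they have at most $e^{Cn\rho}$ points. Bernstein's inequality bounds the centered averages of $g$ at these points by $C(|h|\sqrt\rho+\rho)$, with probability at least $1-e^{-n\rho}$. This proves (14) on the net.

It remains to show that $n|\Gamma_n(h)-\Gamma_n(h')|\le CD$ whenever $|h-h'|\le x^5$. Write

$$n\Gamma_n=\sum_{k,j}\sum_{i\in S_k}\alpha_{ij}\nabla\ell_{ij},\qquad\ell_{ij}=\log\pi_j+\ell_i(\theta_j).$$

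The bounds (11) also apply to $\ell_{ij}$. Put $R=1/x$. Direct substitution shows that

$$d\{sd+\psi(s)\}\le CD\quad\text{if }d\ge R\text{ and }s\le CD/d^2.\tag{15}$$

Call $(k,j)$ *far* if $\Delta_{kj}>R$, and *near* otherwise. For a far pair, Lemma 3 gives $s_{kj}\le CD/\Delta_{kj}^2$ at both $h$ and $h'$. By (11) and (15), its contribution is at most $CD$.

For a near pair, changing the gradients while holding the posteriors fixed costs at most $CR^2nx^5\le CD$, by (11). Now consider the change in the posteriors. Renormalizing them over near indices changes each by at most the far posterior mass, and the softmax map is Lipschitz. Applying (11) with $a_i=\pm1$ gives

$$\sum_{i\in S_k}|\alpha_{ij}(h)-\alpha_{ij}(h')|\le\frac{CD}{R^2}+\sum_{l\text{ near}}\sum_{i\in S_k}|\ell_{il}(h)-\ell_{il}(h')|\le\frac{CD}{R^2}+CR^2nx^5\le\frac{CD}{R^2}.$$

By (11) and (15), this change also costs at most $CD$. Thus (14) holds.

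**Step 5: Rates.** Integrating (14) and using (12), we obtain

$$0\le n^{-1}\{Q(\hat\Theta)-Q(\Theta_0)\}\le C\epsilon|\hat h|-c|\hat h|^2+C|\hat h|(|\hat h|^2+\rho).$$

Since $\rho\le C\epsilon$ and $|\hat h|$ is small, $|\hat h|\le C\epsilon$. This proves (i).

Now assume (C2), so that a neighborhood of $\hat h$ is feasible. Split $h=(u,\beta)$, where $u$ contains the means. Then $\Gamma_{n,\beta}(\hat h)=0$, and the blocks of $\hat g=\Gamma_{n,u}(\hat h)$ lie in $(\lambda/n)\partial P(\hat M_k)$. Multiply (14) by the efficient-score projection $T=(I,-J_{u\beta}J_{\beta\beta}^{-1})$:

$$|\hat g-T\Gamma_n(0)+J_*\hat u|\le C(\epsilon^2+\rho).$$

Here $J_*\succeq cI$ is the Schur complement of $J_{\beta\beta}$. Subdifferentials are monotone, so $\langle\hat g-g,\hat u\rangle\ge0$ for all $g\in\prod_k\mathcal C_k$. Hence

$$|\hat u|\le C\,\mathrm{dist}\Big(T\Gamma_n(0),\prod_k\mathcal C_k\Big)+C(\epsilon^2+\rho).$$

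The vector $\xi=\sqrt n\,T\Gamma_n(0)1\{|\Gamma_n(0)|\le1\}$ has sub-Gaussian marginals with a bounded constant. Indeed, Bernstein's inequality gives Gaussian tails up to $C\sqrt n$, and $|\xi|\le C\sqrt n$. The indicator equals one on the event of Step 4. Apply Lemma 5 to each block of $\xi$, and note that $\epsilon^2\le2(\rho+w)$. This proves (ii) with $\rho$ in place of $R_n$. ∎

## APPENDIX D: THE EXPONENTIAL REMAINDER AND THEOREM 1(iii)

Assume (C2). Let $\Delta_1\ge\Delta_0$ be a large constant. If $\Delta<\Delta_1$, the remaining claims follow from (i) and (3) by enlarging $C$. So let $\Delta\ge\Delta_1$.

We compare $\hat\Theta$ with an estimator that knows the labels. The self-bounding argument in Step 3 is in the spirit of the analyses of Lloyd's algorithm by Lu and Zhou (2016) and Lyu and Xia (2022b).

**Step 1: The labeled estimator.** Let

$$\mathcal B=\{(H,X,W):\|H\|_F\le C\epsilon,\ |(X,W)|\le C\epsilon\},$$

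with $C$ large enough that $\mathcal B$ contains the coordinates $\hat h_k$ of every $\hat\theta_k$. By (3), its radius is a small fraction of both $\sqrt m$ and $\Delta$. Put $F_k(h)=\sum_{i\in S_k}\ell_i(\theta_k(h))$. Let $\tilde h_k$ maximize $F_k-\lambda P$ over $\mathcal B$, and write $\tilde\theta_k=\theta_k(\tilde h_k)$.

The function $F_k$ is strongly concave on $\mathcal B$. To see this, use (4). The term $\mathrm{tr}(\Sigma_k^0\Omega)=p\,\mathrm{tr}\bar A$ is linear in $h$. The second derivative of $-p\log\det\bar A-r\log\det\bar B$ is at least $(\|\dot X\|_F^2+\|\dot W\|_F^2)/4$. The term $\nu^T\Omega\nu$ contributes $2\dot\nu^T\Omega\dot\nu\geq c\|\dot H\|_F^2$.

With bars on $e$ and $\Xi$ denoting averages over $S_k$, the other terms in $-\ddot F_k/n_k$ are multiples of

$$\dot\nu^T\dot\Omega\nu,\quad\nu^T\ddot\Omega\nu,\quad\dot\nu^T\dot\Omega\bar e,\quad\nu^T\ddot\Omega\bar e,\quad\langle\ddot\Omega,\bar\Xi\rangle.$$

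By (10) and Lemma 1(a), their total is at most $C(\epsilon/\sqrt m+\epsilon^2/m)\le C\sqrt{c_*}$. Hence

$$\nabla^2F_k\preceq-cnI\quad\text{on }\mathcal B.\tag{16}$$

**Step 2: Its means do not pay for the covariances.** Condition on the labels. Let $(X^\circ,W^\circ)$ maximize $F_k(0,X,W)$ over the covariance ball, and put $h^\circ=(0,X^\circ,W^\circ)$. With $\bar G=n_k^{-1/2}\sum_{S_k}G_i$, define

$$Z=(I+X^\circ/\sqrt p)\,\bar G\,(I+W^\circ/\sqrt r).$$

Set $Z=0$ if the maximizer is not unique; by (16), this does not happen on $\mathcal E$.

Replacing every $G_i$ by $O_1G_iO_2^T$, with $O_1,O_2$ orthogonal, replaces $Z$ by $O_1ZO_2^T$. The law of $Z$ is therefore invariant under these maps. Moreover, each singular value of $Z$ is at most the corresponding singular value of $4\bar G$.

For convex $\Phi$ and Haar-distributed $O_1,O_2$, the function $y\mapsto E\Phi\{O_1\mathrm{diag}(y)O_2^T\}$ is convex and even in each coordinate. It is thus nondecreasing in each $|y_l|$, and so $E\Phi(Z)\le E\Phi(4G)$. Taking $\Phi$ to be the exponential of a linear form shows that

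$$\xi=\sqrt{n_k/n}\,(U_k^0)^{-1/2}Z(V_k^0)^{-1/2}$$

satisfies the hypothesis of Lemma 5.

On $\mathcal E$, we have $\nabla_HF_k(h^\circ)=\sqrt n\,\xi$. The covariance part of the gradient at $h^\circ$ has nonpositive inner product with $\tilde h_k-h^\circ$, by optimality. Comparing the penalized objective at $\tilde h_k$ and $h^\circ$, and using (16), gives

$$0\le\langle\xi/\sqrt n-g,\tilde H_k\rangle-c|\tilde h_k-h^\circ|^2\quad\text{for all }g\in\mathcal C_k.$$

It is therefore likely that

$$\|\tilde H_k\|_F\le C(w+\sqrt{t/n}).\tag{17}$$

**Step 3: The mixture estimator is exponentially close to it.** For $i\in S_k$ and $j\ne k$, let $\Lambda_{ij}=\ell_i(\tilde\theta_j)-\ell_i(\tilde\theta_k)$. Define $\tilde\theta_k^{(i)}$ like $\tilde\theta_k$, but with observation $i$ omitted. Choose all maximizers measurably from the data that define them. Adding the two optimality inequalities gives $\ell_i(\tilde\theta_k)\ge\ell_i(\tilde\theta_k^{(i)})$.

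Given the labels, $Y_i$ is independent of $(\tilde\theta_j,\tilde\theta_k^{(i)})$. Condition also on this pair. By (4), $\ell_i(\tilde\theta_j)-\ell_i(\tilde\theta_k^{(i)})$ is then a Gaussian quadratic polynomial. Its mean is at most $-c\Delta_{kj}^2$, its variance is at most $C\Delta_{kj}^2$, and its quadratic part has bounded operator norm. For a small constant $\kappa\in(0,1)$, it follows that $Ee^{\kappa\Lambda_{ij}}\le e^{-c_2\Delta_{kj}^2}$. By Markov's inequality, it is likely that

$$T_{kj}:=\sum_{i\in S_k}e^{\kappa\Lambda_{ij}}\le ne^{t-c_2\Delta_{kj}^2}\quad\text{for all }j\ne k.\tag{18}$$

Evaluate the posteriors at $\hat\Theta$, and put

$$b=\max_{j\ne k}\,(1+\Delta_{kj}/\sqrt m)\,\psi(s_{kj}).$$

The first-order conditions for $\hat\Theta$ and (16) show that $\hat h_j$ maximizes $F_j-\lambda P+\langle\zeta_j,\cdot\rangle$ over $\mathcal B$, where

$$\zeta_j=\sum_i(\alpha_{ij}-1\{i\in S_j\})\nabla\ell_i(\hat\theta_j).$$

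For $i\in S_j$, write $1-\alpha_{ij}=\sum_{l\ne j}\alpha_{il}$. Then (11) and Lemma 3 give $|\zeta_j|\le Cb$. By strong concavity,

$$\max_j|\hat h_j-\tilde h_j|\le Cb/n.\tag{19}$$

Take a pair $(k,j)$ attaining $b$, and write $s=s_{kj}$, $d=\Delta_{kj}$ and $a_i=\alpha_{ij}$ for $i\in S_k$. Start from $\log a_i\le C+\ell_i(\hat\theta_j)-\ell_i(\hat\theta_k)$. The mean value theorem, (11), Lemma 3 and (19) give

$$\sum a_i\log a_i\le Cs+\sum a_i\Lambda_{ij}+Cb^2/n.$$

Since $\sum a_i\log a_i\le0$ and $\kappa<1$, the log-sum inequality yields

$$s\log(s/T_{kj})\le\sum a_i(\log a_i-\kappa\Lambda_{ij})\le\kappa\sum a_i(\log a_i-\Lambda_{ij})\le Cs+Cb^2/n.$$

By (3) and Lemma 3,

$$\frac{b^2}{ns}\le C\Big(1+\frac{d^2}m\Big)\Big\{\frac Dn+\frac sn\log^2\frac{en}s\Big\}\le Cd^2\Big(c_*+\sqrt{s/n}\Big),\qquad\frac sn\le Cc_*+Ce^{-c\Delta_1}.$$

For large $\Delta_1$ and small $c_*$, we conclude that $\log(s/T_{kj})\le c_2d^2/2$. With (18), this gives $s\le ne^{t-c_2d^2/2}$. Therefore

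$$b/n\le Cd^2\sqrt{s/n}\le Ce^{t-c\Delta^2}.$$

Together with (17) and (19), this proves (ii) with the exponential remainder. A misclustered $i\in S_k$ has $\sum_{j\ne k}\alpha_{ij}\ge1/2$, so at most $2K^2b$ observations are misclustered. This proves (iii) and completes the proof of Theorem 1. ∎

## APPENDIX E: REMAINING PROOFS

**Proof of Corollary 1.** Condition (C1) holds for some $\delta$. For large $n$, condition (3) holds both with fixed $t$ and with $t=2\log n$. The first choice gives the rate. The second gives almost sure convergence, by the Borel–Cantelli lemma. ∎

**Proof of Corollary 2.** Put $\tau=\lambda/(\sigma\sqrt n)$, so that $nw^2/\sigma^2\le\max_kE\,\mathrm{dist}^2\{G,\tau\partial P(M_k^0)\}$.

In (a), a coordinatewise computation bounds this expectation by $s_0(1+\tau^2)+qe^{-\tau^2/2}\le C\mathfrak d$. In (b), split $G$ along the tangent space at $M_k^0$ and its orthogonal complement. This gives the bound

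$$s_0(r+p)+s_0\tau^2+mE(\|G\|_{op}-\tau)_+^2\le C\mathfrak d,$$

because $E\|G\|_{op}\le\tau$ and $\mathrm{Var}\|G\|_{op}\le1$. Since $\mathfrak d\le D$, we have $\epsilon^2\le CD/n$, and (3) holds.

If $n\ge D^2\log^2D$, then $\rho\le Cn^{-1/2}$. Otherwise $n\le D^3$, and the separation assumption gives $e^{t-c\Delta^2}\le D^{-3/2}\le n^{-1/2}$. Theorem 1 completes the proof. ∎

**Minimax lower bounds.** These are standard. Start from a configuration with $M_1^0=0$ that satisfies the assumptions with a factor of two to spare, and vary only the first component. Even with observed labels, the divergence between two samples is at most $Cn|h-h'|^2$.

There are $e^{c\mathfrak d}$ sparse or low-rank matrices whose norms and mutual distances are a small multiple of $(\mathfrak d/n)^{1/2}$ (Raskutti *et al.*, 2011; Koltchinskii *et al.*, 2011). They change $\Delta$ by a small fraction and add at most a small multiple of $D$ to the penalty, so the assumptions persist. Fano's inequality, or a two-point test when $\mathfrak d$ is bounded, gives the lower bound $c(\mathfrak d/n)^{1/2}$. Packing the coordinates $(X,W)$, which have dimension of order $r^2+p^2$, gives $c\{(r^2+p^2)/n\}^{1/2}$ for the covariance in the same way.

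**Proof of Theorem 2.** Take $t=p$, so that $D=6p^2$, $m=p$ and $n\le p^2$. The event $\mathcal E$ is likely, and its constants are absolute.

Consider a competitor with equal weights, zero means, $V_1=V_2=I$ and $U_1=I$. Let $U_2$ equal 1 on the column space of $Y_1$ and $d_1$ on its orthogonal complement, which has dimension $p$. This competitor lies in $\Psi$ and pays no penalty. Use its second component for $Y_1$ and its first for all other observations. By (4) and Lemma 1(a),

$$\ell_n(\hat\Theta)\ge\max Q\ge\ell^*+\tfrac12p^2\log(1/d_1)-C_0p^2,\tag{20}$$

with $C_0$ absolute.

Lemma 2 therefore bounds all $\|\hat\Omega_j\|_{op}$. Then (7) and (20) give $\sum_{k,j}s_{kj}\mathcal K_k(\hat\theta_j)\le C_2p^2$, where $C_2$ depends on $d_1,d_2$.

Suppose that $n\hat\pi_j\ge C_2p$ for both $j$. Each $j$ then has $\mathcal K_k(\hat\theta_j)\le p$ for some $k$, so $\|\hat\Omega_j\|_{op}\le e^9$ by (5). Applying (7) again, now with $L=e^9$, gives $\ell_n(\hat\Theta)\le\ell^*+C_3p^2$ with $C_3$ absolute. This contradicts (20) when $\log(1/d_1)>2(C_0+C_3)$. ∎
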